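# Two Imprecise Probabilities Make Maximin Planning Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planning with a stochastic action model whose effect probabilities are only known to lie in given intervals. Juba and Stern (2022) introduced such models, called PPDDL-IP, as the output of their learning algorithm SAM+, and evaluated them by their maximin success probability. We ask how hard it is to plan for this objective. We prove that it is undecidable whether some policy succeeds with probability at least 1/2 in every domain that the intervals allow. This holds for finite, fully observable problems with only two imprecise probabilities, however narrow their intervals are. There is also a problem that has maximin policies but no computable one. For stationary policies and polynomially bounded executions, even approximating the maximin value is NEXP-complete, and we determine the exponent of the interval width at which this hardness begins. Finally, we show that allowing memory and randomization brings the bounded approximation problem down to polynomial space.

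## Introduction

An action model is learned so that a planner can use it. When effects are random, finitely many trajectories cannot determine their probabilities, and a cautious learner reports an interval for each. The SAM+ algorithm (Juba and Stern 2022) does this for a fragment of the planning language PPDDL (Younes and Littman 2004). Its output, a PPDDL-IP model, stands for the set of all PPDDL domains whose probabilities lie in the intervals. The planner should then maximize the worst-case probability of reaching the goal.

Juba and Stern analyze this *maximin* objective through a lower bound, which multiplies the lower bounds of the transitions along each trajectory. They also propose planning with the midpoints of the intervals. Neither route requires solving the maximin problem, and to our knowledge its complexity has not been examined.

It is tempting to regard it as an ordinary interval MDP, to be solved by dynamic programming. But an effect probability in PPDDL belongs to an action, and is shared by all the states where that action is taken. The adversary must therefore commit to one value for all of them, and a policy can offset a risk taken in one state against the opposite risk in another. We show that this has drastic consequences.

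1. With two imprecise probabilities, comparing the maximin value with 1/2 is undecidable, and all maximin policies may be uncomputable. With one, the comparison is at least as hard as the Positivity problem for linear recurrences.
2. For stationary policies, which are the ones Juba and Stern define, it is NEXP-complete to distinguish value 0.99 from value 0.01 when executions are polynomially bounded. The hardness extends to models that SAM+ itself produces.
3. For bounded executions, approximation is possible in polynomial space if policies may use memory and randomization, or if the intervals are slightly narrower than those in the hardness result.

The earlier lower bounds we know for planning against fixed, unknown probabilities are hardness results for decidable classes, such as NP and PSPACE. The classical undecidability proof for partially observable planning uses a hidden state that changes over time. Here the only hidden quantities are two constants. Our main idea is a symmetry under which a policy guarantees 1/2 only if its risks cancel exactly. This cancellation is an identity of power series, and its coefficients can check every step of a computation.

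## Background and Problem Definition

We use the grounded, independent-effects fragment studied by Juba and Stern. A state assigns truth values to a set $F$ of fluents. Each action $a\in A$ has a conjunction of literals as its precondition. A *factor* is a pair $(a,\ell)$ of an action and a literal. When $a$ is applied, each literal $\ell$ that is currently false becomes true with probability $\theta_{a,\ell}$, independently of the others.

A *PPDDL-IP problem* specifies the fluents, the actions and their preconditions, an initial state, a conjunctive goal, and a closed interval with rational endpoints for each factor. A factor is *imprecise* if its interval is not a single point. We write $\Theta$ for the product of the intervals. Each $\theta\in\Theta$ defines an ordinary PPDDL problem.

### Maximin Planning

A *policy* maps each history of states and actions to a distribution over the applicable actions. It is *stationary* if it is a deterministic function of the current state. An execution ends when it reaches the goal or a state with no applicable action. We omit the option of giving up, which never helps. Let $V_\theta(\pi)$ be the probability that $\pi$ reaches the goal under $\theta$.

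**Definition 1 (Maximin value).** *The* guarantee *of a policy $\pi$ is $\inf_{\theta\in\Theta}V_\theta(\pi)$. The* maximin value *is the supremum of the guarantees of all policies. The* stationary maximin value *is the largest guarantee of a stationary policy.*

Thus $\theta$ is fixed throughout an execution, as it is in the real domain. A problem is *$L$-bounded* if every execution, under every $\theta\in\Theta$, ends within $L$ actions. We treat this as a promise, with $L$ given in unary. Such an execution makes at most $L|F|$ random draws of factors, so coupling these draws gives

$$|V_\theta(\pi)-V_{\theta'}(\pi)|\le L|F|\,\|\theta-\theta'\|_\infty. \tag{1}$$

Without imprecise factors, stationary policies are optimal. Comparing the optimal value with a threshold is then in EXP, and in PSPACE for bounded problems (Littman 1997).

### SAM+

SAM+ takes as the precondition of $a$ the literals common to all observed pre-states of $a$. Suppose $\ell$ was false in $N$ of these pre-states and became true in $k$ of those transitions. For a confidence parameter $\delta\in(0,1)$, the interval of $(a,\ell)$ is $k/N\pm\sqrt{\ln(2/\delta)/(2N)}$ if $k>0$, and $[0,\ln(1/\delta)/N]$ if $k=0$. Intervals are clipped to $[0,1]$, and equal $[0,1]$ when $N=0$.

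### Coin Programs

We describe our problems as flowcharts. A *coin program* has finitely many one-bit registers, initially zero, and finitely many coins. Each coin has an interval for its bias, and is *known* if that interval is a point. A node may set a register, test a register, let the policy *choose* a successor, or *toss* a coin and branch on the result. There are two terminal nodes, WIN and LOSE. By inserting choice nodes with a single successor, we assume that no node is its own successor and that the start node is not a toss.

A coin program translates into a PPDDL-IP problem as follows. The fluents are the registers, $\mathit{at}_d$ for each node $d$, $\mathit{req}_c$ for each coin $c$, $\mathit{done}$, and $\mathit{heads}$. A *move* from $d$ to $d'$ deletes $\mathit{at}_d$, adds $\mathit{at}_{d'}$, and adds $\mathit{req}_c$ if $d'$ tosses $c$.

- Each edge out of a set, test, or choice node $d$ is a deterministic action. It requires $\mathit{at}_d$ and any tested literal, and performs the move and any assignment.
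- Each coin $c$ has one action $\mathit{toss}_c$. It requires and deletes $\mathit{req}_c$, adds $\mathit{done}$, and adds $\mathit{heads}$ with probability in the interval of $c$.
- Each edge out of a toss node $d$ is a deterministic action. It requires $\mathit{at}_d$, $\mathit{done}$, and the appropriate value of $\mathit{heads}$. It makes $\mathit{done}$ and $\mathit{heads}$ false and performs the move.

All other factors are zero. Initially only the fluent of the start node is true, and the goal is $\mathit{at}_{\mathrm{WIN}}$. The policy has alternatives only at choice nodes, where the state records just the node and the registers. Each unknown coin contributes exactly one imprecise factor, however many nodes toss it.

## Maximin Planning is Undecidable

Fix any rational $w\in(0,1/4]$, and let $I=[\frac12-w,\frac12+w]$.

**Theorem 1 (Undecidability).** *It is undecidable whether a PPDDL-IP problem has maximin value at least $1/2$, even if it has only two imprecise factors, both with interval $I$. The same is true if policies are required to be deterministic.*

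The programs in this section have no registers, so they have at most three reachable states per node. The theorem therefore also holds for explicitly listed state spaces.

To prove it, we first turn the worst-case requirement into an identity. Let $X$ and $Z$ be coins with unknown biases $x,z\in I$, and put $u=z(1-z)$. We use the following routines.

- DRAW tosses a known fair coin, wins on heads, and loses otherwise.
- BET$^+$ tosses $Z$, wins on heads, and loses otherwise. BET$^-$ does the reverse.
- An *$x$-toll* tosses $X$. It continues on heads and otherwise goes to DRAW.
- A *$u$-toll* tosses $Z$ twice. It continues on heads followed by tails and otherwise goes to DRAW.

**Definition 2.** *A* betting program *is a coin program without registers in which unknown coins occur only in these routines, terminal nodes are reached only through DRAW or a bet, and every cycle contains a toll.*

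Consider a history $h$ that has just arrived at a bet of sign $\sigma(h)\in\{+1,-1\}$, after passing $i(h)$ $x$-tolls and $j(h)$ $u$-tolls. Its probability is $c_\pi(h)x^{i(h)}u^{j(h)}$. Here $c_\pi(h)$ is the product of the probabilities of the policy's choices and of the known coins' results, so it does not depend on $x$ or $z$. Define the *balance* of $\pi$ to be the power series

$$\Delta_\pi(x,u)=\sum_h\sigma(h)\,c_\pi(h)\,x^{i(h)}u^{j(h)}.$$

Each coefficient is a finite sum, because every cycle contains a toll.

**Lemma 1.** *In a betting program, the maximin value is attained and is at most $1/2$. A policy $\pi$ has guarantee $1/2$ if and only if every coefficient of $\Delta_\pi$ is zero.*

*Proof.* Each toll is passed with probability at most $3/4$. Hence the probability of running for more than $n$ steps tends to zero exponentially in $n$, uniformly in $\pi,x,z$. The policies form a compact space, namely a countable product of simplices. The probability of winning within $n$ steps is continuous in $(\pi,x,z)$, and so is its uniform limit $V_{x,z}(\pi)$. Thus the guarantee is continuous in $\pi$ and attains its maximum.

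Almost every execution ends in DRAW or a bet, and a bet of sign $\sigma$ wins with probability $\frac12+\sigma(z-\frac12)$. Therefore

$$V_{x,z}(\pi)=\tfrac12+\left(z-\tfrac12\right)\Delta_\pi\bigl(x,z(1-z)\bigr). \tag{2}$$

The series converges absolutely for $x,z\in I$, since its unsigned terms sum to the probability of reaching a bet.

Replacing $z$ by $1-z$ negates the second term of Equation 2. So the guarantee is at most $1/2$, with equality exactly when $\Delta_\pi$ vanishes on $I\times[\frac14-w^2,\frac14)$. Absolute convergence at $(\frac12+w,\frac14)$ makes $\Delta_\pi$ analytic on the rectangle $|x|<\frac12+w$, $|u|<\frac14$. It vanishes on a nonempty open subset of this rectangle if and only if all its coefficients vanish. □

The two exponents can only increase during an execution. We next observe that two increasing quantities suffice to carry out a computation, provided we can constrain them.

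Write $|v|=v_1+v_2$ for $v\in\mathbb N^2$. A set is *simple* if it has the form $\{g+\sum_{i=1}^d n_ip_i:n_i\in\mathbb N\}$, where $d\le2$, the *base* $g$ is in $\mathbb N^2$, and the *periods* $p_i\in\mathbb N^2$ are linearly independent. Each member of a simple set determines its coefficients $n_i$.

**Definition 3.** *A* guarded graph *is a finite directed graph with a start vertex $q_0$, in which every vertex has an outgoing edge. Each edge is labeled $(1,0)$ or $(0,1)$. Each vertex $q$ has a* guard *$\Gamma_q\subseteq\mathbb N^2$, given as a nonempty finite disjoint union of simple sets. The* position *$v^t$ of a path $q_0,q_1,\dots$ at time $t$ is $(1,1)$ plus the sum of its first $t$ labels. A path is* legal *if it is infinite and $v^t\in\Gamma_{q_t}$ for every $t$.*

A *two-counter machine* has finitely many control states and two counters, initially zero. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. We allow nondeterminism. These machines simulate Turing machines, and it is undecidable whether a given one has an infinite run (Minsky 1967).

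**Lemma 2.** *From a two-counter machine one can compute a guarded graph that has a legal path if and only if the machine has an infinite run. An infinite run can be computed from any legal path.*

*Proof.* We adapt Minsky's prime-power encoding. After $\tau$ machine steps, counter values $c_1,c_2$ are represented by the position $(n,n)$, where $n=2^{c_1}3^{c_2}5^\tau$. A transition $e$ is enabled under a condition on $n$, and multiplies $n$ by a ratio $r_e$:

| Operation | Condition | $r_e$ |
|---|---|---|
| increment $c_1$ | none | $10$ |
| increment $c_2$ | none | $15$ |
| decrement $c_1$ | $2\mid n$ | $5/2$ |
| decrement $c_2$ | $3\mid n$ | $5/3$ |
| check $c_1=0$ | $2\nmid n$ | $5$ |
| check $c_2=0$ | $3\nmid n$ | $5$ |

Each control state is a vertex with guard $v_1=v_2$, and the initial control state is the start vertex. For a transition $e$ from $q$ to $q'$, add three vertices:

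- $H_e$, with guard $v_1\le15v_2$;
- $C_e$, whose guard says that $v_1=r_ev_2$ and that $v_2$ satisfies the condition of $e$;
- $U_e$, with guard $v_2\le v_1$.

Add edges $q\to H_e$, $H_e\to H_e$, and $H_e\to C_e$ labeled $(1,0)$. Add edges $C_e\to U_e$, $U_e\to U_e$, and $U_e\to q'$ labeled $(0,1)$. A control state with no transitions gets a loop labeled $(1,0)$, which no legal path can take.

The guards have the required form. The diagonal has base $(0,0)$ and period $(1,1)$. The guard of $U_e$ has base $(0,0)$ and periods $(1,1),(1,0)$. The guard of $H_e$ is the disjoint union, over $0\le b<15$, of the sets with base $(b,\lceil b/15\rceil)$ and periods $(15,1),(0,1)$. The guard of $C_e$ is the disjoint union, over the $b\in\{0,\dots,5\}$ satisfying the condition, of the sets with base $(r_eb,b)$ and period $(6r_e,6)$.

Suppose a legal path leaves $q$ at position $(n,n)$ for $H_e$. The guard prevents it from staying there forever, so it reaches $C_e$. It must do so at $(r_en,n)$, with $e$ enabled. Likewise it cannot stay in $U_e$ forever, and must reach $q'$ at $(r_en,r_en)$. Thus a legal path spells out an infinite run.

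Conversely, if $e$ is enabled at $n$, then $r_en$ is an integer with $n+2\le r_en\le15n$. The path just described then exists and respects the guards. So every infinite run yields a legal path. □

A finite program cannot store the position, and so cannot test a guard. Instead, we let one branch of the program place a positive bet at each position that the policy visits. A second branch offers the matching negative bet only at positions that satisfy the guard.

Call a policy *computable* if an algorithm, given a history, approximates its action probabilities to any requested precision.

**Lemma 3.** *From a guarded graph one can compute a betting program with the following properties. If there is a legal path, some deterministic policy has zero balance. If some policy has zero balance, there is a legal path, and if that policy is computable, there is a computable legal path.*

*Proof.* Number the vertices $0,\dots,k-1$. Let $S$ be the total number of simple sets in the guards, and put $\beta=1/(8S)$. To *pay* a vector $v$ is to pass $v_1$ $x$-tolls and $kv_2$ $u$-tolls. To *sign* for vertex $q$ is to pass $q$ further $u$-tolls. Paying a total of $v$ and signing for $q$ produces the monomial

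$$m_{q,v}=x^{v_1}u^{kv_2+q}.$$

Distinct pairs $(q,v)$ give distinct monomials.

Each random branch below is implemented by a tree of known coins with one leaf per alternative. The program begins by entering one of two parts, each with probability $1/2$.

*The walker* pays $(1,1)$ and starts at $q_0$. At each vertex $q$ it tosses a fair coin. On tails, the policy chooses an outgoing edge, and the walker pays its label and follows it. On heads, with probability $\beta$ the walker signs for $q$ and goes to BET$^+$, and otherwise it goes to DRAW.

A policy $\pi$ defines a random infinite path, obtained by showing it the history in which every toll is passed and each of the walker's fair tosses is tails. Let $\rho_\pi(q,v)$ be the probability that this path visits $q$ at position $v$. Such a visit can occur only at time $t=|v|-2$. So the walker's contribution to the coefficient of $m_{q,v}$ is

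$$\tfrac12\cdot2^{-(t+1)}\beta\,\rho_\pi(q,v)=\beta\,2^{-|v|}\rho_\pi(q,v).$$

*The checker* selects one of the $S$ simple sets uniformly. Say it belongs to $\Gamma_q$ and has base $g$ and periods $p_1,\dots,p_d$. The checker proceeds as follows.

1. With probability $2^{d-2-|g|}$ it pays $g$. Otherwise it goes to DRAW.
2. It runs a loop for each period $p_i$ in turn. With probability $2^{-|p_i|}$ it pays $p_i$ and repeats the loop. With probability $1/2$ it leaves the loop. With the remaining probability it goes to DRAW.
3. It signs for $q$, and the policy chooses between BET$^-$ and DRAW.

For each $v\in\Gamma_q$, exactly one history reaches this choice having paid $v$ and signed for $q$. For $v\notin\Gamma_q$ there is none. If $v=g+\sum_i n_ip_i$, the known coins along that history contribute

$$\frac12\cdot\frac1S\cdot2^{d-2-|g|}\prod_{i=1}^d\left(2^{-n_i|p_i|}\cdot\frac12\right)=\beta\,2^{-|v|}.$$

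Let $\alpha_\pi(q,v)$ be the probability that $\pi$ bets after this history, and set $\alpha_\pi(q,v)=0$ for $v\notin\Gamma_q$.

Every cycle in either part pays a nonzero vector, so we have a betting program. Its balance is

$$\Delta_\pi=\beta\sum_{q,v}2^{-|v|}\bigl(\rho_\pi(q,v)-\alpha_\pi(q,v)\bigr)m_{q,v}, \tag{3}$$

which is zero exactly when $\rho_\pi=\alpha_\pi$.

Given a legal path, let the policy follow it in the walker, and bet in the checker precisely at the pairs $(q,v)$ that the path visits. This policy is deterministic and has $\rho_\pi=\alpha_\pi$.

Conversely, suppose $\rho_\pi=\alpha_\pi$. Build an infinite path by always following an edge to which $\pi$ gives positive probability in the walker. Every pair $(q,v)$ on it has $\alpha_\pi(q,v)=\rho_\pi(q,v)>0$, so $v\in\Gamma_q$, and the path is legal. If $\pi$ is computable, we find each edge by approximating the probabilities until one is seen to be positive. □

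These lemmas give the theorem.

*Proof of Theorem 1.* Apply Lemmas 2 and 3 to a two-counter machine. The resulting problem has two imprecise factors, one for each of $X$ and $Z$. If the machine has an infinite run, a deterministic policy has zero balance, and hence guarantee $1/2$ by Lemma 1. Otherwise no policy has zero balance, so every guarantee is below $1/2$. Since the maximin value is attained, it too is below $1/2$. □

Even knowing the value does not let a planner attain it.

**Theorem 2 (Uncomputable policies).** *There is a PPDDL-IP problem with two imprecise factors whose maximin value is $1/2$ and is attained, but in which every computable policy has guarantee below $1/2$.*

*Proof.* There is an infinite, decidable, prefix-closed set of binary strings with no computable infinite branch (Kleene 1952). Take a two-counter machine that guesses one bit after another, and stops when the guessed string leaves this set. Each membership test terminates, so every infinite run guesses an infinite branch. The machine therefore has infinite runs, but no computable one. The claim follows from Lemmas 1–3. □

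### A Single Interval

We do not settle the case of one imprecise factor, but we can identify an obstacle to deciding it. The *Positivity problem* asks, for an integer square matrix $M$ and an integer vector $y$, whether $s_n=(M^ny)_1$ is nonnegative for every $n\ge0$. Ouaknine and Worrell (2014) showed that deciding it, even for recurrences of order six, would entail major advances in Diophantine approximation.

**Theorem 3 (One interval).** *Positivity reduces to deciding whether a PPDDL-IP problem with one imprecise factor has maximin value at least $1/2$.*

*Proof.* Let $C\ge1$ be an integer bounding every $|y_i|$ and every $\sum_j|M_{ij}|$. We build a betting program with two equally likely parts. Each part repeatedly tosses a fair coin. It *finishes* on heads, and on tails it passes a $u$-toll and continues.

The first part keeps an index $i$ and a sign in its current node, initially $1$ and $+$. After each toll it moves to index $j$ with probability $|M_{ij}|/C$, multiplying its sign by that of $M_{ij}$. On finishing, with probability $|y_i|/C$ it multiplies its sign by that of $y_i$ and places a bet of the resulting sign. All remaining probability goes to DRAW.

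When the second part finishes after $n$ tolls, the policy chooses between BET$^-$ and DRAW. It may bet with any probability $\alpha_n\in[0,1]$.

The program does not use $X$, and its balance is

$$\Delta_\pi=\sum_{n\ge0}2^{-n-2}\left(\frac{s_n}{C^{n+1}}-\alpha_n\right)u^n.$$

Since $|s_n|\le C^{n+1}$, this can be made zero if and only if every $s_n$ is nonnegative. Lemma 1 completes the proof. □

## Stationary Maximin Planning is Hard to Approximate

Theorem 1 concerns exact values, unbounded executions, and policies with memory. We now give up all three.

**Theorem 4 (Inapproximability).** *For bounded PPDDL-IP problems, it is NEXP-complete to distinguish stationary maximin value at least $0.99$ from value at most $0.01$. For every fixed $\gamma\in(0,1/2)$, hardness holds even when all imprecise intervals equal $[\frac12-w,\frac12+w]$ with $w\le(L|F|)^{-1/2+\gamma}$.*

The proof uses the unknown biases as a memory that the program can consult after erasing its registers.

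*Proof.* For membership, guess the table of a stationary policy. Evaluate it on a grid in $\Theta$ of spacing at most $0.1/(L|F|)$, and accept if all the values exceed $1/2$. This takes exponential time and is correct by Equation 1.

For hardness we use Succinct 3SAT, which is NEXP-complete (Papadimitriou and Yannakakis 1986). An instance is a circuit $C$ that maps each $j\in\{0,1\}^n$ to a clause of three literals, over variables indexed by $\{0,1\}^n$. The question is whether these clauses are jointly satisfiable. Assume $2\le n\le|C|$. Let $w=1/m$ for an integer $m\ge4$ chosen below, and put $N=2(2n+3)m^2$.

The program has $n+2$ unknown coins, which represent the bits of a clause index $j$ and a number $i\in\{0,1,2,3\}$. To *read* a coin, it tosses the coin $N$ times. It returns 1 if the fraction of heads exceeds $\frac12+\frac w2$, returns 0 if the fraction is below $\frac12-\frac w2$, and otherwise goes to WIN. The counters used for a reading are cleared afterwards. The program runs as follows.

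1. Read $j$, and let the policy choose $i'\in\{1,2,3\}$.
2. Read $i$. If $i\ne i'$, go to WIN. Otherwise compute the index $y$ of the variable in literal $i$ of clause $j$. Clear all registers except those holding $y$.
3. Let the policy choose a truth value $b$.
4. Read $j$ and $i$ again. Win if $i\neq0$ and literal $i$ of clause $j$ is true when its variable has value $b$. Otherwise lose.

The state at the first choice records only $j$, and at the second only $y$. A stationary policy thus amounts to a map $f$ from clauses to literal positions and a truth assignment $g$.

By Hoeffding's inequality, the fraction of heads in a reading deviates from the bias by $w/2$ or more in a specified direction with probability at most $e^{-Nw^2/2}=e^{-2n-3}$. There are at most $2(n+2)$ readings, and $2(n+2)e^{-2n-3}<0.01$.

Suppose $g$ satisfies the formula, and let $f$ select a true literal in each clause. Fix any biases in $[0,1]$, and let $(j^*,i^*)$ have a 1 exactly where the bias is at least $1/2$. With probability at least $0.99$, no reading returns a bit that disagrees with $(j^*,i^*)$. In that event, either the execution wins early, or $i^*=f(j^*)$ and Step 4 checks a literal that $g$ makes true. So the guarantee is at least $0.99$.

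Suppose instead that the formula is unsatisfiable. Given $(f,g)$, choose a clause $j^*$ that $g$ falsifies, and set the biases to the endpoints that encode $(j^*,f(j^*))$. With probability at least $0.99$, every reading returns the encoded bit, and the execution loses.

Using binary counters, the program has $O(n\log N+|C|)$ fluents and is $L$-bounded for some $L=O(nN\log N+|C|)$. Hence $L|F|=O(|C|^3m^2\log^2(m|C|))$. Taking $m$ to be a sufficiently large polynomial in $|C|$ gives $(L|F|)^{1/2-\gamma}\le m$, as required. □

Consequently, unless EXP = NEXP, no polynomial-time translation into ordinary PPDDL preserves the stationary maximin value even approximately.

The reading routine also shows how much the usual relaxations can lose. Consider a program that reads one coin twice and loses only if it gets two different bits. It has guarantee at least $0.99$. An adversary who may change the bias between the readings holds it to $0.01$, and the sum of products of lower bounds is no larger.

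Models learned by SAM+ have no precise factors, but the hardness survives this.

**Corollary 1.** *Fix $\delta\in(0,1)$. Given a set of trajectories, an initial state, and a goal, it is NEXP-hard to distinguish whether the SAM+ model has stationary maximin value at least $0.98$ or at most $0.01$.*

*Proof.* We supply one-step trajectories of the domain in Theorem 4. For each action, use two pre-states satisfying its precondition, with the remaining fluents all true in one and all false in the other. For toss actions, set $\mathit{heads}$ to true in both, which masks the random effect. Repeat each of these transitions $R$ times. For each toss action, also supply two transitions with $\mathit{heads}$ initially false, exactly one of which makes it true.

SAM+ recovers the preconditions exactly, and its interval for each coin contains $[1/4,3/4]$. Factors whose literal is in the action's precondition are never drawn. Every other factor is deterministic and is observed at least $R$ times. For a suitable polynomial $R$, its interval contains its true value and has length at most $0.01/(L|F|)$.

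In the unsatisfiable case, the adversary's earlier choices are still available. In the satisfiable case, the analysis allowed arbitrary coin biases, and the probability that any deterministic factor deviates during the first $L$ actions is at most $0.01$. □

## Approximate Maximin Planning

There are two ways around Theorem 4. The first is to collect enough data that the midpoints can be trusted. A standard divergence bound shows that the exponent $-1/2$ in the theorem is exactly where this happens.

**Proposition 1 (Narrow intervals).** *Suppose every imprecise interval of an $L$-bounded problem lies in $[1/4,3/4]$ and has length at most $2w$. Then an optimal stationary policy for the midpoint model has guarantee within $2w\sqrt{L|F|}$ of the maximin value.*

*Proof.* Let $\bar\theta$ be the vector of midpoints, and fix $\theta\in\Theta$. The relative entropy from a coin of bias $p$ to one of bias $\bar p$ is at most $(p-\bar p)^2/(\bar p(1-\bar p))$. So each draw of a factor contributes at most $16w^2/3$ to the relative entropy between executions under $\theta$ and $\bar\theta$. By the chain rule and Pinsker's inequality, every policy satisfies

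$$|V_\theta(\pi)-V_{\bar\theta}(\pi)|\le w\sqrt{8L|F|/3}\le2w\sqrt{L|F|}.$$

The optimal value under $\bar\theta$ is at least the maximin value, because $\bar\theta\in\Theta$. □

Thus, for intervals $[\frac12-w,\frac12+w]$, the gap problem of Theorem 4 is in PSPACE when $w\le0.1(L|F|)^{-1/2}$, and is NEXP-complete if any larger exponent is allowed.

The second way is to drop stationarity. This works for arbitrary intervals.

**Theorem 5 (Approximation with memory).** *Given an $L$-bounded problem and an integer $1/\epsilon$ in unary, polynomial space suffices to approximate the maximin value $v$ within $\epsilon$, and to execute a policy with guarantee at least $v-\epsilon$.*

*Proof.* Take a product grid $\Theta'\subseteq\Theta$ that has a point within $\epsilon/(2L|F|)$ of every $\theta\in\Theta$ in the maximum norm. We can choose it so that $\ln|\Theta'|$ is polynomial and all coordinates have a common denominator $D$ with polynomially many bits.

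We run multiplicative weights for the adversary (Freund and Schapire 1999). Put $\eta=\epsilon/4$, and let $T\ge\max(1,16\epsilon^{-2}\ln|\Theta'|)$ be a polynomially bounded integer. Define

$$W_t(\theta)=\prod_{s=1}^{t-1}\bigl(1-\eta V_\theta(\pi_s)\bigr),$$

where $\pi_t$ maximizes $\sum_{\theta\in\Theta'}W_t(\theta)V_\theta(\pi)$ over all policies.

A deterministic maximizer is given by backward induction on the tree of histories. A successful leaf $h$ is worth $\sum_\theta W_t(\theta)P_\theta(h)$, where $P_\theta(h)$ is the product of its transition probabilities. Other leaves are worth zero. We sum over next states and maximize over actions, breaking ties in a fixed order.

The $W_t$-weighted average success probability of $\pi_t$ is at least $v$. So the total weight is multiplied by at most $1-\eta v$ in each round. For every $\theta\in\Theta'$, it follows that

$$(1-\eta)^{\sum_{t=1}^TV_\theta(\pi_t)}\le W_{T+1}(\theta)\le|\Theta'|e^{-\eta vT}.$$

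Since $\eta\le-\ln(1-\eta)\le\eta/(1-\eta)$, taking logarithms gives

$$\frac1T\sum_{t=1}^TV_\theta(\pi_t)\ge(1-\eta)v-\frac{\ln|\Theta'|}{\eta T}\ge v-\frac\epsilon2.$$

Let $\bar\pi$ draw $t$ uniformly and follow $\pi_t$. Conditioning on the history makes this a policy in our sense. By Equation 1, its guarantee is at least $v-\epsilon$, and $\min_{\theta\in\Theta'}V_\theta(\bar\pi)$ is within $\epsilon/2$ of $v$.

It remains to bound the space. Each $V_\theta(\pi_t)$ is a multiple of $D^{-L|F|}$, so all values, weights, and their sums have polynomially many bits. We never store a policy or a table of weights. To compute an action of $\pi_t$, we perform the backward induction depth first, enumerating $\Theta'$ at each leaf. To compute $W_t(\theta)$, we enumerate trajectories and recursively compute the actions of $\pi_s$ for $s<t$. The recursion on $t$ has depth at most $T$, and each level uses polynomial space. □

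## Related Work

Safe action model learning began with deterministic domains (Stern and Juba 2017). It was extended to independent stochastic effects by Juba and Stern (2022), and to correlated effects of small support by Deng and Juba (2026). These works bound the cost of learning. Our results concern the subsequent planning problem and do not affect those bounds.

MDPs with imprecise probabilities go back to Satia and Lave (1973). Dynamic programming applies when the adversary chooses separately in each state (Iyengar 2005; Nilim and El Ghaoui 2005), and the factored planners of Delgado, Sanner, and de Barros (2011) use backups of this kind. When the choices are coupled, Wiesemann, Kuhn, and Rustem (2013) showed that even evaluating a policy is strongly NP-hard. Chonev (2017) studied interval Markov chains with tied probabilities, and Winkler et al. (2019) studied the complexity of parametric MDPs, including robust memoryless policies. For a finite list of environments (Raskin and Sankur 2014), almost-sure reachability is PSPACE-complete (van der Vegt, Jansen, and Junges 2023), and the value can be approximated (Chatterjee et al. 2025).

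Theorem 1 applies directly to robust and parametric MDPs whose transition probabilities are affine in two parameters ranging over a square. We know of no earlier undecidability result for maximin reachability in these models. It does not cover finite lists of environments, since Lemma 1 uses a continuum.

Partially observable planning is undecidable (Madani, Hanks, and Condon 2003). Parametric problems can be encoded as partially observable ones (Arming et al. 2018), but that direction transfers no hardness. The result closest to our method is that of Fijalkow, Kiefer, and Shirmohammadi (2016), who showed it undecidable whether a labeled MDP can match the trace distribution of a labeled Markov chain. Their condition constrains the probability of every word. Ours sees only two counts, and must be enforced through a single worst-case success probability.

Several of our tools have precedents. Undecidability from increasing counters with linear tests appears in Ibarra et al. (2002). Encodings of linear recurrences in Markov chains appear in Akshay et al. (2015). Theorem 4 adapts the clause-versus-variable test from two-prover proofs (Fortnow, Rompel, and Sipser 1994), and is related in spirit to the NEXP-hardness of decentralized control (Bernstein et al. 2002).

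## Conclusion and Future Work

We have shown that replacing two probabilities of a PPDDL domain by intervals can make optimal planning undecidable. The cause is the feature that makes action models easy to learn: one probability governs an action in every state. Restricting to stationary policies and bounded executions leaves a problem that is NEXP-complete to approximate. Memory and randomization reduce that approximation problem to polynomial space.

Several questions remain. Is the problem undecidable with a single interval? Is the strict comparison, whether the maximin value exceeds a threshold, also undecidable? Our undecidability proof uses precisely known auxiliary factors, whereas our NEXP-hardness result extends to models learned by SAM+. Does undecidability extend to those models too?

## References

Akshay, S.; Antonopoulos, T.; Ouaknine, J.; and Worrell, J. 2015. Reachability problems for Markov chains. *Information Processing Letters*, 115(2).

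Arming, S.; Bartocci, E.; Chatterjee, K.; Katoen, J.-P.; and Sokolova, A. 2018. Parameter-independent strategies for pMDPs via POMDPs. In *QEST*.

Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4).

Chatterjee, K.; Doyen, L.; Raskin, J.-F.; and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. In *ICALP*.

Chonev, V. 2017. Reachability in augmented interval Markov chains. arXiv:1701.02996.

Delgado, K. V.; Sanner, S.; and de Barros, L. N. 2011. Efficient solutions to factored MDPs with imprecise transition probabilities. *Artificial Intelligence*, 175(9–10).

Deng, Z.; and Juba, B. 2026. Stochastic safe action model learning. In *COLT*, PMLR 336, 1715–1736.

Fijalkow, N.; Kiefer, S.; and Shirmohammadi, M. 2016. Trace refinement in labelled Markov decision processes. In *FoSSaCS*.

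Fortnow, L.; Rompel, J.; and Sipser, M. 1994. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2).

Freund, Y.; and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29.

Ibarra, O. H.; Su, J.; Dang, Z.; Bultan, T.; and Kemmerer, R. A. 2002. Counter machines and verification problems. *Theoretical Computer Science*, 289(1).

Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research*, 30(2).

Juba, B.; and Stern, R. 2022. Learning probably approximately complete and safe action models for stochastic worlds. In *AAAI*.

Kleene, S. C. 1952. Recursive functions and intuitionistic mathematics. In *Proceedings of the International Congress of Mathematicians 1950*.

Littman, M. L. 1997. Probabilistic propositional planning: Representations and complexity. In *AAAI*.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147(1–2).

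Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5).

Ouaknine, J.; and Worrell, J. 2014. Positivity problems for low-order linear recurrence sequences. In *SODA*.

Papadimitriou, C. H.; and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control*, 71(3).

Raskin, J.-F.; and Sankur, O. 2014. Multiple-environment Markov decision processes. In *FSTTCS*.

Satia, J. K.; and Lave, R. E. 1973. Markovian decision processes with uncertain transition probabilities. *Operations Research*, 21(3).

Stern, R.; and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. In *IJCAI*.

van der Vegt, M.; Jansen, N.; and Junges, S. 2023. Robust almost-sure reachability in multi-environment MDPs. In *TACAS*.

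Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1).

Winkler, T.; Junges, S.; Pérez, G. A.; and Katoen, J.-P. 2019. On the complexity of reachability in parametric Markov decision processes. In *CONCUR*.

Younes, H. L. S.; and Littman, M. L. 2004. PPDDL1.0: An extension to PDDL for expressing planning domains with probabilistic effects. Technical report, Carnegie Mellon University.
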